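# Identifiability in Causal Bayesian Networks: How Many States Does a Hidden Variable Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Identify algorithm is complete for causal Bayesian networks with arbitrary hidden structure, but the known proof may give a hidden variable exponentially many states in the number of its children. We ask how many states are needed. For the effect $Q[S]$ of all other observed variables on a set $S$, we show that the algorithm remains complete when the sizes of all state spaces are known, provided that observed variables have at least two states, hidden roots with $d$ children have at least $d$, and other hidden variables with $d$ children have at least $d+1$. For an arbitrary effect $P_T(S)$, the numbers $3$, $d$ and $d+9$ suffice. As conditions on all graphs, the thresholds $d$ and $d+1$ are exact for every $d$. With one state fewer, there are graphs on which the algorithm fails although every positive observed distribution determines the effect.

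## Introduction

This paper is about the value of knowing that a hidden variable has few states. An unmeasured cause is often a genotype, a disease subtype or a fault mode, and the analyst may know how many values it can take. Suppose the causal graph alone does not identify an effect. Can these numbers identify it, with no further assumption, and if so, how small must they be?

Without bounds on the state spaces, the identifiability question of Pearl (1995) is settled. Tian and Pearl (2002; 2003) gave the Identify algorithm. Shpitser and Pearl (2006), and independently Huang and Valtorta, proved completeness for semi-Markovian graphs, in which every hidden variable is a root with two children. Huang and Valtorta (2006) extended the result to general causal graphs.

That extension enlarges state spaces. It routes each edge of a semi-Markovian counterexample through the hidden part of the graph, and gives each hidden variable the product of the state spaces passing through it. Even starting from a binary counterexample on a spanning tree, a root with $d$ children can end up with $2^{d-1}$ states. The sizes known to lose no generality at all are also exponential in general (Rosset, Gisin, & Wolfe 2018; Zhang, Tian, & Bareinboim 2022).

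Small state spaces are known to help when further assumptions are made. They yield identification under rank conditions (Kuroki & Pearl 2014; Miao, Geng, & Tchetgen Tchetgen 2018), for generic parameters (Allman et al. 2015), and together with context-specific independencies (Chen & Darwiche 2026). Generically, $d$ conditionally independent binary children identify a hidden root with exponentially many states (Allman, Matias, & Rhodes 2009). One might therefore expect the exponential growth to be necessary.

We show that, for identification from every positive distribution, the threshold is the number of children. The algorithm is complete whenever the state spaces are at least as large as in this table.

| Variable | For $Q[S]$ | For any $P_T(S)$ |
|---|---|---|
| observed | $2$ | $3$ |
| hidden root with $d$ children | $d$ | $d$ |
| other hidden variable with $d$ children | $d+1$ | $d+9$ |

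We also give graphs showing that the entries $d$ and $d+1$ cannot be lowered for any $d$. To our knowledge, no subexponential sufficient size was known for general graphs.

Our counterexamples use parity, following Shpitser and Pearl. The importance of positivity in such constructions was stressed by Kivva et al. (2022). The new step is to let a hidden variable serve all its children with one scalar parameter, and to recover the parity constraint by polynomial interpolation in that parameter.

The next section fixes notation, and section three collects lemmas. Sections four and five prove completeness for $Q[S]$ and for $P_T(S)$. Section six proves the lower bounds, and section seven concludes.

## Definitions and Notations

We follow the notation of Huang and Valtorta (2006). A causal graph $G$ is a DAG on observed variables $N$ and hidden variables $U$. Hidden variables may have parents of either kind. We assume that each has an observed descendant, since the others can be deleted. A *root* is a variable without parents, and $d(V)$ is the number of children of $V$.

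A model gives each variable a finite state space and a table $P(v\mid pa(V))$. Its observed distribution is $P(n)$. For disjoint $S,T\subseteq N$, the effect $P_t(s)$ is obtained by deleting the tables of $T$, setting $T=t$, and summing the product of the other tables over the variables outside $S\cup T$.

For $A\subseteq N$, let $DUP(A)$ be the set of hidden variables that have a directed path to $A$ whose internal nodes are all hidden. Put $\bar A=A\cup DUP(A)$, and let $G_A$ be the subgraph induced on $\bar A$. Every hidden parent of a node of $\bar A$ lies in $\bar A$. The effect of $N\setminus A$ on $A$ is

$$Q[A]=\sum_{DUP(A)}\ \prod_{V\in\bar A}P(v\mid pa(V)). \tag{1}$$

The *c-components* of a graph are its connected components when only the edges with a hidden tail are kept.

**Definition 1** A *size function* $k$ assigns a positive integer to each variable. The effect $P_T(S)$ is *$k$-identifiable* if any two models on $G$ that give each $V$ exactly $k(V)$ states, and have the same positive $P(n)$, agree on all $P_t(s)$.

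We use the algorithms Computing $Q[S]$ and Computing $P_T(S)$ of Huang and Valtorta (2006), which are built on Identify, through three facts.

1. If either algorithm succeeds, its output is correct in every model with $P(n)>0$. The effect is then $k$-identifiable for every $k$.
2. If Computing $Q[S]$ fails, there are sets $C\subsetneq F\subseteq N$ such that $\bar C$ is a c-component of $G_S$, the graph $G_F$ is a single c-component, and every node of $F\setminus C$ is an ancestor of $C$ in $G_F$. We call $(C,F)$ a *failing pair*.
3. Computing $P_T(S)$ fails exactly when Computing $Q[D]$ fails, where $D$ consists of $S$ and its observed ancestors in $G_{N\setminus T}$.

## Lemmas

The first two lemmas are due to Tian and Pearl (2002).

**Lemma 1** *If $A\subseteq B\subseteq N$ and $A$ contains all its observed ancestors in $G_B$, then $\sum_{B\setminus A}Q[B]=Q[A]$.*

**Lemma 2** *Let $B_1,\dots,B_p$ be the observed parts of the c-components of $G_B$. Then $Q[B]=\prod_iQ[B_i]$. If $P(n)>0$, each $Q[B_i]$ is computable from $Q[B]$.*

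**Lemma 3** *If an effect is not $k$-identifiable and $k'\ge k$, then it is not $k'$-identifiable.*

Proof: In both models, split a state of a variable into equally likely copies that its children treat alike. The observed distributions stay equal and positive, and the effects stay different. ∎

The next two lemmas supply the hidden variables of our counterexamples. In both, $r\ge0$, $\delta>0$ and $\ell\in\{0,8\}$ are given. We construct, on a set of $r+1+\ell$ states, a strictly positive distribution $\pi$ and real functions $g_1,\dots,g_r,\gamma$ with all $|g_i|<\delta$. The symbol $\mathbb E$ denotes expectation under $\pi$. The case $\ell=8$ is needed only in section five.

**Lemma 4** *These objects can be chosen so that, for $w=1$ and all $s\in\{\pm1\}^r$,*

$$\mathbb E\Big[w\gamma\prod_i(1+g_is_i)\Big]=s_1\cdots s_r\ \mathbb E\Big[w\prod_i(1+g_is_i)\Big]. \tag{2}$$

*If $r\ge1$, we may also require $\mathbb Ef=0$, where $f$ is our choice of $g_1$ or $\gamma$. If moreover $\ell=8$, there is a function $\xi\not\equiv0$ with $\mathbb E\xi=\mathbb E[\xi f]=0$ such that (2) also holds for $w=\xi$ and $w=\xi^2$.*

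Proof: Let $c_1=1$, and let $c_2=\dots=c_r=c$ be slightly less than $1$. The states are distinct positive numbers $\tau$ near $1$ with $c\tau<1$. If $r\ge1$, take some on each side of $1$. Put

$$g_i=\frac{1-c_i\tau}{1+c_i\tau},\qquad \Delta=\prod_i(1+c_i\tau).$$

Then $|g_i|<\delta$ when $c$ and the states are close enough to $1$.

If $s$ has $\nu$ negative entries, then $\prod_i(1+g_is_i)$ equals $\tau^\nu/\Delta$ times a number that does not depend on $\tau$. For any positive $\pi$, the Vandermonde system

$$\mathbb E[\gamma\tau^\nu/\Delta]=(-1)^\nu\,\mathbb E[\tau^\nu/\Delta],\qquad \nu=0,\dots,r+\ell,$$

has a solution $\gamma$. This gives (2) for every even polynomial $w$ in $\tau$ of degree at most $\ell$.

Averaging (2) over $s$, with $w=1$, gives $\mathbb E\gamma=\mathbb E\prod_ig_i$. For $r\ge1$, both $g_1$ and $\prod_ig_i$ take both signs, because $g_2,\dots,g_r$ are positive. So a positive $\pi$ can be chosen to give either one mean zero.

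For $\ell=8$, take a nonzero $\xi$ in the three-dimensional span of $1,\tau^2,\tau^4$ that satisfies the two linear conditions. ∎

**Lemma 5** *Let $I\subseteq\{1,\dots,r\}$. The objects can be chosen so that, for $w=1$ and all real $\alpha_i,\beta_i$,*

$$\mathbb E\Big[w\gamma\prod_i(\alpha_i+g_i\beta_i)\Big]=\prod_{i\in I}\beta_i\prod_{i\notin I}(\alpha_i+\beta_i), \tag{3}$$

*and $\mathbb Eg_i=0$ for $i\in I$. If $\ell=8$, there is a function $\xi\not\equiv0$ with $\mathbb E\xi=0$ and $\mathbb E[\xi g_i]=0$ for $i\in I$, such that (3) also holds for $w=\xi$ and $w=\xi^2$. If $I\ne\emptyset$, then $\mathbb E[w\gamma]=0$ for each of these $w$.*

Proof: The states are distinct numbers $\tau$ near $0$ with sum zero, and $\pi$ is uniform. Let $\omega=\tau/(1+\tau)$. Put $g_i=\tau$ for $i\in I$ and $g_i=\omega$ otherwise. For a polynomial $q$ of degree at most $\ell$,

$$(1+\tau)^{r+\ell-|I|}\,q(\omega)\prod_i(\alpha_i+g_i\beta_i)$$

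is a polynomial in $\tau$ of degree at most $r+\ell$. Its coefficient of $\tau^{r+\ell}$ is $q(1)$ times the right side of (3). Define $\gamma$ by

$$\pi(\tau)\gamma(\tau)=(1+\tau)^{r+\ell-|I|}\Big/\prod_{\tau'\ne\tau}(\tau-\tau').$$

By Lagrange interpolation, (3) holds for $w=q(\omega)$ whenever $q(1)=1$.

For $\ell=8$, choose a nonzero $q$ of degree at most two such that $\xi=q(\omega)$ has $\mathbb E\xi=\mathbb E[\tau\xi]=0$. If $q(1)=0$, then $\xi=\lambda(\tau)/(1+\tau)^2$ for a nonzero affine function $\lambda$. This gives $\mathbb E[\lambda\xi]>0$, a contradiction. So we can scale $q$ to have $q(1)=1$.

The last claim is (3) with all $\alpha_i=1$ and all $\beta_i=0$. ∎

## Completeness For $Q[S]$

Fix a failing pair $(C,F)$ and $\ell\in\{0,8\}$. We call $\bar C$ the *core*. Observed variables will take the values $\pm1$.

**Lemma 6** *$G_F$ has a spanning tree $\mathcal T$ such that every edge of $\mathcal T$ has a hidden tail, the core is connected in $\mathcal T$, and every hidden node is the tail of an edge of $\mathcal T$. For a hidden node of the core, this edge can be taken to end in the core.*

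Proof: For each hidden node of $\bar F$, choose one outgoing edge of $G_F$, ending in the core if the node is in the core. Since $G$ is acyclic, these edges form a forest. None enters the core from outside, because the core contains its hidden parents. Both $G_C$ and $G_F$ are single c-components. So, using edges with hidden tails, we can first complete the forest to a tree on the core and then to a tree on $\bar F$. ∎

Hang $\mathcal T$ from a node $Y\in C$. We say *predecessor* and *successor* for neighbors in $\mathcal T$, and keep *parent* and *child* for $G$.

A node is a *sender* if it is a parent of its predecessor. Every other node, including $Y$, is a *receiver*. Senders are hidden. Let $In(V)$ be the successors of $V$ that are senders, and $Out(V)$ those that are receivers. They are parents and children of $V$, respectively, and $Out(V)=\emptyset$ for observed $V$.

A *branch* is a node outside the core whose predecessor is in the core. Every branch is a receiver, again because the core contains its hidden parents. The subtrees of the branches partition $\bar F\setminus\bar C$.

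For each $X\in F\setminus C$, choose a child $c(X)\in\bar F$. Call $X$ *pinned* if $c(X)$ is in the core. The last node of $F\setminus C$ in a topological order is pinned, because its chosen child is, or leads through hidden nodes to, a later node of $F$. We can therefore fix an instance $n^*$ of $N$ in which the product of the pinned variables is $-1$. Define

$$a_V=\prod_{X:\,c(X)=V}x\quad(V\notin\bar C),\qquad a_V=\prod_{X:\,c(X)=V}\mathbf 1[x=n^*_X]\quad(V\in\bar C).$$

The construction below attaches two functions $b_V,e_V$ to each node. For a sender, $b_V$ is its table. For a receiver, $b_V$ is a positive distribution, and $e_V$ is a direction in which its predecessor can move that distribution.

**Algorithm Counterexample$(C,F,\ell)$**

INPUT: a failing pair, with the choices above.

OUTPUT: two models $M_1,M_2$ on $G$.

Process the nodes $V$ of $\mathcal T$ from the leaves to $Y$. At each node, put $z_V=a_V\prod_{H\in In(V)}\gamma_H(h)$, which is a function of parents of $V$.

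i) If $V$ is observed, put $b_V=1/2$ and $e_V=vz_V/2$.

ii) If $V$ is hidden, let $J=Out(V)$, with an extra index $0$ if $V$ is a sender and not a root. Obtain a state space, $\pi$, $(g_i)_{i\in J}$ and $\gamma=\gamma_V$ as follows, with $r=|J|$. Use the given $\ell$ if $V$ is not a root, and $\ell=0$ if it is.

- Outside the core, use Lemma 4. Take $f=\gamma$ for a receiver. If $0\in J$, list that index first and take $f=g_0$.
- In the core, use Lemma 5, with $I$ equal to $J$ minus the branches.

Then put

| $V$ | $b_V$ | $e_V$ |
|---|---|---|
| receiver | $\pi$ | $\pi\gamma z_V$ |
| sender, root | $\pi$ | $\gamma b_V$ |
| sender, not a root | $\pi(1+g_0z_V)$ | $\gamma b_V$ |

Give each $R\in Out(V)$ the table $b_R+g_R(v)e_R$. If $V$ is a sender, give it the table $b_V$. The functions $b_R,e_R,z_V$ are already fixed, so we can choose $\delta$ small enough to make these tables strictly positive.

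iii) Finally, give $Y$ the table $b_Y$ in $M_1$ and $b_Y+\varepsilon e_Y$ in $M_2$, with $\varepsilon>0$ small. Variables outside $\bar F$ ignore their parents and are uniform. The hidden ones have one state, except that for $\ell=8$ a non-root has states $\pm1$, with $\xi_V(v)=v$.

We check that the tables sum to one. For senders this follows from $\mathbb Eg_0=0$. For receivers we need $\sum_ve_V=0$, which is clear if $V$ is observed. A hidden receiver has $J\ne\emptyset$ by Lemma 6, and also $I\neq\emptyset$ if it is in the core. Hence $\mathbb E\gamma=0$.

We also count states. One child of a sender is its predecessor. So $|J|\le d(V)-1$ for a root, which is always a sender, and $|J|\le d(V)$ otherwise. A hidden root thus has at most $d(V)$ states, and any other hidden variable has at most $d(V)+1+\ell$.

To serve the next section as well, we allow a *weight* $w_V$ on each hidden variable. It is $1$, except that for $\ell=8$ a non-root may have any of the weights $1,\xi_V,\xi_V^2$. Let $Q_w[C]$ be the sum (1) for $A=C$, with the weights of $DUP(C)$ inserted.

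**Lemma 7** *For every choice of weights,*

*(i) $\sum_u\big(\prod_{V\in U}w_V\big)P(n,u)$ is the same in $M_1$ and $M_2$ for all $n$;*

*(ii) $Q_w[C](n^*)$ differs between $M_1$ and $M_2$.*

Proof: For $V\in\bar F$, multiply $b_V$ by the tables of all nodes strictly below $V$ in $\mathcal T$ and by the weights in the subtree of $V$. Sum over the hidden variables of that subtree, and call the result $B_V$. Define $E_V$ in the same way from $e_V$. The tables depend on hidden parents only along edges of $\mathcal T$. Hence $B_V$ and $E_V$ are functions of $n$, and the sums over different subtrees factor.

Given $v$, the subtree of $R\in Out(V)$ contributes $B_R+g_R(v)E_R$. The subtrees of $In(V)$ together contribute

$$B_0=\prod_{H\in In(V)}B_H\qquad\text{or}\qquad E_0=a_V\prod_{H\in In(V)}E_H,$$

according as the factor $z_V$ is absent or present. For hidden $V$, write $\Pi=\prod_{i\in J}(B_i+g_iE_i)$. We obtain

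$$(B_V,E_V)=\begin{cases}(B_0/2,\ vE_0/2)&V\text{ observed},\\ \big(B_0\,\mathbb E[w_V\Pi],\ E_0\,\mathbb E[w_V\gamma\Pi]\big)&V\text{ a hidden receiver},\\ \big(\mathbb E[w_V\Pi],\ \mathbb E[w_V\gamma\Pi]\big)&V\text{ a sender}.\end{cases} \tag{4}$$

For a root, $B_0=E_0=1$.

Suppose first that $V$ is outside the core. Let $s_V\in\{\pm1\}$ be the product of all observed values in its subtree and of all $a_W$ with $W$ in its subtree. We claim that

$$E_V=s_VB_V. \tag{5}$$

By induction, $E_R=s_RB_R$ for $R\in Out(V)$, and $E_0=s_0B_0$ with $s_0=a_V\prod_{H\in In(V)}s_H$. This proves (5) for observed $V$. For hidden $V$ it gives $\Pi=\prod_{i\in J}B_i\prod_{i\in J}(1+g_is_i)$, and (5) follows from (2) and (4).

Now let $V$ be in the core, so that $In(V)$ is in the core too. Equations (3) and (4) give

$$E_V=\theta_V\,a_V\prod_{W\text{ a core successor}}E_W\prod_{R\text{ a branch successor}}(B_R+E_R),$$

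where $\theta_V=v/2$ for observed $V$ and $\theta_V=1$ otherwise. Unfolding this recursion,

$$E_Y=\prod_{V\in C}\frac v2\ \prod_{X\text{ pinned}}\mathbf 1[x=n^*_X]\ \prod_{R\text{ a branch}}(B_R+E_R). \tag{6}$$

By (5), $B_R+E_R=(1+s_R)B_R$. In the product of the $s_R$ over all branches, each pinned variable occurs once and every other variable of $F\setminus C$ occurs twice. So if all the indicators in (6) equal $1$, this product is $-1$, and some factor $1+s_R$ vanishes. Hence $E_Y=0$ for all $n$. The difference in (i) is $\varepsilon E_Y$ times a factor from the variables outside $\bar F$, which proves (i).

The sum $Q_w[C]$ omits the subtrees of the branches. This amounts to replacing $(B_R,E_R)$ by $(1,0)$ for each branch. Since (3) holds for arbitrary numbers, (6) remains valid after this replacement. The difference in (ii) is therefore $\pm\varepsilon2^{-|C|}\ne0$. ∎

**Theorem 1** *Suppose that $k(V)\ge2$ for observed variables, $k(V)\ge d(V)$ for hidden roots, and $k(V)\ge d(V)+1$ for the other hidden variables. Then $Q[S]$ is $k$-identifiable if and only if Computing $Q[S]$ succeeds.*

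Proof: Success implies $k$-identifiability. On failure, run the construction with $\ell=0$. By Lemma 7, the two models have the same positive $P(n)$ and different $Q[C]$. The other factors of $Q[S]$ in Lemma 2 are positive and do not involve the table of $Y$. So $Q[S]$ differs, and Lemma 3 raises the sizes to $k$. ∎

## Completeness For $P_t(s)$

When Computing $P_T(S)$ fails, the last section gives models that differ on $Q[D]$. We must make the difference survive the sum over $D\setminus S$. Like Huang and Valtorta (2006, Lemma 10), we pass information along directed paths to $S$. Their argument multiplies the state spaces along each path. Here the functions $\xi$ carry the information, at a fixed additive cost.

**Theorem 2** *Suppose that $k(V)\ge3$ for observed variables, $k(V)\ge d(V)$ for hidden roots, and $k(V)\ge d(V)+9$ for the other hidden variables. Then $P_T(S)$ is $k$-identifiable if and only if Computing $P_T(S)$ succeeds.*

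Proof: Suppose the algorithm fails. Take a failing pair $(C,F)$ for $Q[D]$, and construct $M_1,M_2$ with $\ell=8$. Let $t=n^*_T$.

For each node of $\bar D\setminus S$, choose one outgoing edge of $G_D$. Following these edges always leads to $S$. Let $L$ be the set of hidden nodes reached from $D$ in this way, and keep the chosen edges on $D\cup L$. No node of $L$ is a root.

Define a function $\psi_V$ of the state of each $V\in D\cup L$.

- For $V\in L$, put $\psi_V=\xi_V$.
- For $V\in D$, split the state $n^*_V$ into two equally likely copies, as in Lemma 3. Let $\psi_V$ be $+1$ and $-1$ on the copies, and $0$ on the remaining state.

Each $\psi_V$ has mean zero under the table of $V$, for all values of the parents. For $V\in D$ and for $V\in L\setminus\bar F$, this holds by symmetry. For $V\in L\cap\bar F$, it follows from $\mathbb E\xi=0$, together with $\mathbb E[\xi\gamma]=0$ for receivers and $\mathbb E[\xi g_0]=0$ for senders.

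Let $\phi_V$ be the product of $\psi_W$ over the chosen edges $W\to V$. In both models, multiply the table of each $V\in D\cup L$ by

$$1+\eta\,\psi_V\phi_V.$$

For small $\eta$, this gives models $M_1',M_2'$ on $G$ with strictly positive tables.

Each $\xi_V$ with $V\in L$ occurs in two of the new factors. Their product is thus a polynomial of degree at most two in each $\xi_V$, with coefficients that depend only on observed states. By Lemma 7(i), $M_1'$ and $M_2'$ have the same observed distribution.

In either model, the mean of $\prod_{V\in S}\psi_V$ under $do(t)$ is a polynomial in $\eta$. Each node of $(D\cup L)\setminus S$ occurs in exactly one $\phi_V$, and the nodes of $S$ occur in none. So the coefficient of $\eta^{|D\cup L|}$ is the mean, under $do(t)$ in the original model, of

$$\prod_{V\in D\cup L}\psi_V^2=\mathbf 1[D=n^*_D]\prod_{V\in L}\xi_V^2.$$

All parents of $\bar D$ lie in $\bar D\cup T$. This mean is therefore the sum (1) for $A=D$, evaluated at $n^*$, with weights $\xi_V^2$ on $L$. It factors over the c-components of $G_D$.

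The factor for $\bar C$ differs between the models by Lemma 7(ii). The other factors agree. They are positive, because the tables are strictly positive and no $\xi_V$ vanishes identically. So the two polynomials in $\eta$ are different, and $P_t(S)$ differs for some small $\eta$.

The state spaces are no larger than the bounds in the theorem, and Lemma 3 raises them to $k$. ∎

In both theorems, the two models have strictly positive tables and differ only in the table of one observed variable. Assuming positivity of the hidden variables as well would therefore not change the results.

## The Thresholds Cannot Be Lowered

We build graphs in which every proper marginal of $Q[S]$ is identifiable, although the algorithm fails on $Q[S]$. We then show that small hidden variables make the marginals determine the joint distribution.

Fix $r\ge1$. The observed variables are $X_i,Y_i,Z_i$ for $i=1,\dots,m$, with indices modulo $m$, and $S=\{Y_1,\dots,Y_m\}$. For every $i$, include

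$$Z_{i-1}\to X_i\to Y_i,\qquad X_i\leftrightarrow Z_i\leftrightarrow Y_i,$$

where each $\leftrightarrow$ stands for its own hidden root with two children. Add a hidden parent $H_1$ of $Y_1,\dots,Y_r$ and a hidden parent $H_2$ of $Y_{r+1},\dots,Y_{2r}$. Complete the graph in one of three ways.

- (a) Let $m=2r+1$, and add $H_1\to Y_m\leftarrow H_2$. Each $H_j$ is a root with $r+1$ children.
- (b) Let $m=2r+1$, and add $H_j\leftarrow W_j\to Y_m$ for $j=1,2$, with new hidden roots $W_j$. Each $H_j$ is a non-root with $r$ children.
- (c) Let $m=2r$, and merge $H_1$ and $H_2$ into one root with $2r$ children.

In each case $G$ and $G_S$ are single c-components, and every node outside $S$ is an ancestor of $S$. So Computing $Q[S]$ fails.

**Lemma 8** *In these graphs, every proper marginal of $Q[S]$ is identifiable, with no bound on the state spaces.*

Proof: Each $Y_i$ is childless. By Lemma 1, it suffices to identify $Q[S\setminus\{Y_i\}]$ for each $i$. Our argument uses only the cyclic part of the graph, so we may rotate the indices and take $i=m$. For $0\le j\le m$, put

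$$N_j=(S\setminus\{Y_m\})\cup\{X_1,\dots,X_j\}\cup\{Z_0,\dots,Z_{j-1}\}.$$

By Lemma 1, summing $P(n)$ over $Y_m$, $X_m$ and $Z_{m-1}$ gives $Q[N_{m-1}]$.

Let $1\le j\le m-1$. Since $Z_j\notin N_j$, the variable $X_j$ is the only observed node in its c-component of $G_{N_j}$. Lemma 2 then gives $Q[N_j\setminus\{X_j\}]$ from $Q[N_j]$. Now $Z_{j-1}$ is childless, and Lemma 1 gives $Q[N_{j-1}]$. We finish at $N_0=S\setminus\{Y_m\}$. ∎

The next proof uses one child to annihilate each hidden state. This device is known from work on mixtures of product distributions (Chen & Moitra 2019; Gordon & Schulman 2022). We apply it at $H_1$ in one model and at $H_2$ in the other, and this gives the exact constant.

**Theorem 3** *In each of the graphs (a), (b) and (c), Computing $Q[S]$ fails, but $Q[S]$ is $k$-identifiable whenever $k(H_1)\le r$ and $k(H_2)\le r$. The sizes of all other variables are arbitrary.*

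Proof: By Lemma 3, we may assume that $H_1$ and $H_2$ have states $1,\dots,r$. Let $M_1,M_2$ have the same positive observed distribution. The function $Q[S]$ is a distribution of $y$ that depends only on $x$. Fix $x$ and an instance $y^*$.

Under $do(x)$, the $Y_i$ are independent given $H_1,H_2$ and, in case (b), $W_1,W_2$. For $i\le r$, the conditional law of $Y_i$ depends only on $H_1$, and that of $Y_{r+i}$ only on $H_2$. Put

$$\lambda_i=P^{M_1}_x(Y_i=y_i^*\mid H_1=i),\qquad \lambda_{r+i}=P^{M_2}_x(Y_{r+i}=y^*_{r+i}\mid H_2=i)$$

for $i=1,\dots,r$. These numbers are computed from the tables, so they are defined even for states of probability zero. If $m=2r+1$, put $\lambda_m=0$. Let

$$f(y)=\prod_{i=1}^m\big(\mathbf 1[y_i=y_i^*]-\lambda_i\big).$$

In $M_1$, when $H_1=i$, factor $i$ has conditional mean zero. By conditional independence, $\sum_yf(y)Q^{M_1}[S]=0$. In $M_2$, when $H_2=i$, factor $r+i$ has conditional mean zero. So $\sum_yf(y)Q^{M_2}[S]=0$ as well.

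Expanding the product, $f$ equals $\mathbf 1[y=y^*]$ plus a sum of functions that each omit some $y_i$. By Lemma 8, each of those functions has the same mean in both models. Hence so does $\mathbf 1[y=y^*]$. ∎

Graph (a), with $r=d-1$, shows that $d$ cannot be replaced by $d-1$ for roots in Theorem 1 or Theorem 2, for any $d\ge2$. For example, two binary hidden roots with three children each can already make the algorithm incomplete. Graph (b), with $r=d$, shows that $d+1$ cannot be replaced by $d$ in Theorem 1, for any $d\ge1$. Graph (c) shows that linear growth is needed even when only one variable is bounded.

## Conclusion

We have determined how many states hidden variables need for the Identify algorithm to remain complete on all causal graphs. For $Q[S]$, the answer is exactly the number of children for a root, and one more for any other hidden variable. For arbitrary effects, when observed variables have at least three states, the answer for roots is the same. At or above the sizes in Theorems 1 and 2, a method that uses the sizes to identify more than the algorithm does must make a further assumption, such as a rank condition.

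For arbitrary effects, we have placed the threshold for hidden non-roots only between $d+1$ and $d+9$. We have also not determined whether two observed states would suffice in Theorem 2. Finally, our thresholds are worst-case over graphs, and we give no criterion for an individual graph whose state spaces fall below them.

## References

Allman, E. S.; Matias, C.; and Rhodes, J. A. 2009. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37.

Allman, E. S.; Rhodes, J. A.; Stanghellini, E.; and Valtorta, M. 2015. Parameter identifiability of discrete Bayesian networks with hidden variables. *Journal of Causal Inference* 3.

Chen, S., and Moitra, A. 2019. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. In *Proceedings of STOC*.

Chen, Y., and Darwiche, A. 2026. On the granularity of causal effect identifiability. In *Proceedings of UAI*, PMLR 337, 1181–1199.

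Gordon, S. L., and Schulman, L. J. 2022. Hadamard extensions and the identification of mixtures of product distributions. *IEEE Transactions on Information Theory* 68.

Huang, Y., and Valtorta, M. 2006. Identifiability in causal Bayesian networks: A sound and complete algorithm. In *Proceedings of AAAI*, 1149–1154.

Kivva, Y.; Mokhtarian, E.; Etesami, J.; and Kiyavash, N. 2022. Revisiting the general identifiability problem. In *Proceedings of UAI*, PMLR 180, 1022–1030.

Kuroki, M., and Pearl, J. 2014. Measurement bias and effect restoration in causal inference. *Biometrika* 101.

Miao, W.; Geng, Z.; and Tchetgen Tchetgen, E. J. 2018. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Pearl, J. 1995. Causal diagrams for empirical research. *Biometrika* 82, 669–688.

Rosset, D.; Gisin, N.; and Wolfe, E. 2018. Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation* 18.

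Shpitser, I., and Pearl, J. 2006. Identification of joint interventional distributions in recursive semi-Markovian causal models. In *Proceedings of AAAI*, 1219–1226.

Tian, J., and Pearl, J. 2002. On the testable implications of causal models with hidden variables. In *Proceedings of UAI*, 519–527.

Tian, J., and Pearl, J. 2003. On the identification of causal effects. Technical Report R-290-L, University of California, Los Angeles.

Zhang, J.; Tian, J.; and Bareinboim, E. 2022. Partial counterfactual identification from observational and experimental data. In *Proceedings of ICML*.
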